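# Approximability of communication spanning trees with few sources or low-rank requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the optimal $p$-source communication spanning tree ($p$-OCT) problem, every requirement has one end among $p$ given sources. Wu gave a 2-approximation for metric graphs and fixed $p$, and asked what can be done on general graphs. We show that, unless P = NP, the best polynomial-time ratio on general graphs is $\Theta(\log p)$. The lower bound holds for every sufficiently large fixed $p$, with unit lengths and 0/1 requirements.

Our algorithms depend only on the spectrum of the requirements. Let $k_\theta$ be the number of eigenvalues of the normalized requirement matrix that exceed $\theta$. It is at most the rank of the requirement matrix, and hence at most $p$. For general graphs we give a polynomial-time $O(\log(2k_{1/2}))$-approximation, using a recent theorem of Hajiaghayi on low-stretch spanning trees. For metric graphs we give a $(1+\epsilon)$-approximation that runs in polynomial time when $\epsilon$ is fixed and $k_\theta$ is bounded at $\theta=1/\lceil 50/\epsilon\rceil$. This yields a metric approximation scheme for all requirements of bounded rank and for all everywhere-dense requirements. On general graphs there is no such scheme unless P = NP, even for sum-requirements, where $k_\theta=1$.

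*Keywords:* Approximation algorithms; Network design; Spanning trees; Threshold rank; Inapproximability

## 1. Introduction

An instance of Hu's *optimum communication spanning tree* (OCT) problem [12] consists of a graph $G=(V,E,w)$ with nonnegative edge lengths and a nonnegative requirement $\lambda(u,v)$ for each pair of vertices. One seeks a spanning tree $T$ of $G$ minimizing
$$c(T)=\sum_{u,v\in V}\lambda(u,v)\,d_T(u,v).$$
Low-stretch spanning trees [2] give the ratio $O(\log n\log\log n)$ on $n$ vertices [1], which a recent preprint of Hajiaghayi [10] improves to $O(\log n)$. Much of the literature asks which restrictions on $\lambda$ allow a better ratio.

- *Uniform and product requirements.* The cases $\lambda(u,v)=1$ (MRCT) and $\lambda(u,v)=r(u)r(v)$ (PROCT) have polynomial-time approximation schemes (PTAS) [24, 25].
- *Sum-requirements.* The case $\lambda(u,v)=r(u)+r(v)$ (SROCT) has a 2-approximation [23]. When $r$ is the indicator of $p$ sources it is called $p$-MRCT, and 2-MRCT has a PTAS [21]. For metric graphs, Ravelo and Ferreira gave a PTAS for SROCT [17] and for weighted source–destination requirements [18].
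- *Few sources.* In the $p$-OCT problem, $\lambda(u,v)=0$ unless $u$ is one of $p$ sources. Wu [22] proved NP-hardness for each fixed $p\ge2$. He obtained ratio 2 for metric graphs and fixed $p$, and ratio 3 for general graphs and $p=2$. Approximation schemes for metric $p$-source problems appear in [16].

The main question left in [22] is how well $p$-OCT can be approximated on general graphs, and in particular whether the metric result has an analogue there. The terminal embeddings of Elkin, Filtser and Neiman [8] imply the ratio $\log p\,(\log\log p)^{O(1)}$. We know of no earlier lower bound that grows with a fixed $p$.

In this paper we answer this question up to a constant factor. We also show that all the cases above are governed by one parameter, the *threshold rank* $k_\theta$ of the requirements (Definition 1). The results are as follows.

1. For each fixed $p\ge125$, it is NP-hard to approximate $p$-OCT within a ratio $1+\Omega(\log p)$ (Theorem 3). So, unless P = NP, no ratio independent of $p$ is achievable on general graphs in time $n^{f(p)}$, for any $f$.
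2. On general graphs, OCT has an $O(\log(2k_{1/2}))$-approximation (Theorem 13). Its running time is polynomial even when $k_{1/2}$ is unbounded. The ratio is $O(\log(2p))$ for $p$-OCT, which matches the lower bound.
3. On metric graphs, OCT has a PTAS on every class of instances in which $k_\theta$ is bounded for each fixed $\theta$ (Theorem 9). This includes requirement matrices of any fixed rank. It also includes everywhere-dense requirements, which may have full rank and need have no sources or product structure.
4. On general graphs, SROCT has no PTAS unless P = NP (Theorem 4). So the metric assumption cannot be dropped from the third result or from [17].

The second result uses [10] as a black box. With [1] in its place, the ratio grows by a factor $O(\log\log(4k_{1/2}))$. The other results do not depend on [10]. Table 1 gives a summary.

**Table 1.** Earlier and new bounds. Lower bounds assume P ≠ NP.

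| Requirements | Graphs | Earlier ratio | This paper |
|---|---|---|---|
| $p$ sources | general | $\log p\,(\log\log p)^{O(1)}$ [8] | $\Theta(\log p)$ |
| rank $\le k$, or $k_{1/2}\le k$ | general | $O(\log n)$ [10] | $\Theta(\log k)$ |
| $r(u)+r(v)$ | general | 2 [23] | no PTAS |
| bounded rank, or everywhere-dense | metric | $O(\log n)$; PTAS in the special cases above | PTAS |

Both algorithms rest on a structural fact. When $k_\theta$ is small, every spanning tree contains a few *hubs* through which all traffic can be sent at little extra cost. These hubs take the place of the sources.

Threshold rank comes from work on unique games and graph partitioning [3, 5, 9, 13], and we borrow the idea of enumerating a low-dimensional subspace from [3, 13]. Guessing a small core of the tree follows [22, 25]. Searching a grid in the few nonconvex directions of a quadratic program is due to Vavasis [19]. Here the error must be small relative to each cut of the core, however little traffic that cut carries. Lemma 7 provides this.

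Section 2 contains the definitions and the hub lemma, and Section 3 the lower bounds. Metric graphs are treated in Section 4 and general graphs in Section 5. Section 6 lists some open questions.

## 2. Preliminaries

Graphs are connected and undirected. Lengths and requirements are rational, $N$ is the bit length of the input, and OPT is the optimal cost. A *metric graph* is a complete graph whose lengths obey the triangle inequality; we put $w(v,v)=0$. For a vertex set $Z$, let $d_G(v,Z)=\min_{z\in Z}d_G(v,z)$.

The matrix $\lambda$ need not be symmetric. Put $\Lambda_{uv}=\lambda(u,v)+\lambda(v,u)$ for $u\ne v$, and $\Lambda_{uu}=0$. Then
$$c(T)=\sum_{\{u,v\}}\Lambda_{uv}\,d_T(u,v),$$
where the sum is over unordered pairs. We assume $\Lambda\neq0$.

Let $\pi(u)=\sum_v\Lambda_{uv}$ and $\pi(S)=\sum_{u\in S}\pi(u)$. In matrix expressions, all coordinates are indexed by $V_+=\{u:\pi(u)>0\}$. Let $\Pi$ be the diagonal matrix of $\pi$, let $L=\Pi-\Lambda$, and define $\|z\|^2=z^{\top}\Pi z$. Direct expansion and the Cauchy–Schwarz inequality give, respectively,
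$$z^\top Lz=\sum_{\{u,v\}}\Lambda_{uv}(z_u-z_v)^2,\qquad |y^\top\Lambda z|\le\|y\|\,\|z\|. \tag{1}$$

**Definition 1.** For $0<\theta\le\frac12$, the *threshold rank* $k_\theta$ is the number of eigenvalues of $A=\Pi^{-1/2}\Lambda\Pi^{-1/2}$ that exceed $\theta$.

The eigenvalues of $A$ lie in $[-1,1]$ and include 1, so $k_\theta\ge1$. By Sylvester's law of inertia, $k_\theta$ is the number of positive eigenvalues of $\Lambda-\theta\Pi$. For rational $\theta$ it can therefore be computed in polynomial time by symmetric Gaussian elimination.

**Definition 2.** The requirements are *everywhere $\delta$-dense* if $\pi(u)\ge\delta n\max_{x,y}\Lambda_{xy}$ for all $u\in V_+$.

An example is given by unit requirements on the edges of any graph of minimum degree at least $\delta n$. A class of instances is *everywhere-dense* if one $\delta>0$ serves for all of them.

**Lemma 1.** *(a) We have $k_\theta\le\operatorname{rank}\lambda$. In particular, $k_\theta\le p$ for $p$-OCT, and $k_\theta=1$ for MRCT, PROCT and SROCT.*

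*(b) For everywhere $\delta$-dense requirements, $k_\theta\le1/(\delta\theta^2)$.*

**Proof.** (a) Restricting $\lambda$ to $V_+$ does not raise its rank. If $\lambda z=0$, then $z^\top\Lambda z=-2\sum_u\lambda(u,u)z_u^2\le0$. So $\Lambda-\theta\Pi$ is negative definite on a subspace of codimension at most $\operatorname{rank}\lambda$. For SROCT, the rank-one requirements $\lambda(u,v)=2r(u)$ give the same $\Lambda$.

(b) The squares of the eigenvalues of $A$ sum to
$$\sum_{u,v\in V_+}\frac{\Lambda_{uv}^2}{\pi(u)\pi(v)}\le\frac1{\delta n}\sum_{u,v\in V_+}\frac{\Lambda_{uv}}{\pi(u)}\le\frac1\delta.\qquad\square$$

The next lemma supplies the hubs. Its first step is the standard argument for the easy direction of higher-order Cheeger inequalities (see [15]).

**Lemma 2.** *Let $Y$ be a spanning tree, $0<\theta\le\frac12$ and $\eta=3\theta/2$. There is a nonempty $Z\subseteq V$ with $|Z|<2k_\theta/\theta$ such that*
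$$\sum_u\pi(u)\,d_Y(u,Z)\le\frac{c(Y)}{1-\eta}, \tag{2}$$
$$\sum_{\{u,v\}}\Lambda_{uv}\min_{z\in Z}\bigl(d_Y(u,z)+d_Y(z,v)\bigr)\le\frac{c(Y)}{1-\eta}. \tag{3}$$

**Proof.** Write $\Lambda(S)=\sum_{u\in S}\sum_{v\in S}\Lambda_{uv}$, and call $S$ *cohesive* if $\Lambda(S)>\eta\,\pi(S)$. The set $V$ is cohesive.

Suppose that $S_1,\dots,S_m$ are disjoint and cohesive. The vectors $f_i=\Pi^{1/2}\mathbf 1_{S_i}/\sqrt{\pi(S_i)}$ are orthonormal for the standard inner product, and $f_i^\top Af_i>\eta$. Let $P$ be the orthogonal projector onto the eigenvectors of $A$ with eigenvalue above $\theta$. Since $A\preceq\theta I+P$, summing over $i$ gives $m\eta<m\theta+k_\theta$. Thus $m<2k_\theta/\theta$.

Root $Y$ arbitrarily. While the remaining tree contains a cohesive set, take a deepest vertex whose remaining subtree contains one. Add that vertex to $Z$ and delete its subtree. The deleted subtrees are disjoint, so $1\le|Z|<2k_\theta/\theta$.

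A component of $Y-Z$ is either the final remainder, or the remaining subtree of a child of some $z\in Z$ at the time $z$ was chosen. Hence no component contains a cohesive set.

Call a pair *local* if both its vertices lie in one component of $Y-Z$. Put $h(u)=d_Y(u,Z)$ and
$$D=\sum_u\pi(u)h(u),\qquad J=\sum_{\{u,v\}\text{ local}}\Lambda_{uv}\min\{h(u),h(v)\}.$$
For a component $S$ and $t\ge0$, the set $S_t=\{u\in S:h(u)>t\}$ is not cohesive. Therefore
$$2J=\sum_S\int_0^\infty\Lambda(S_t)\,dt\le\eta\sum_S\int_0^\infty\pi(S_t)\,dt=\eta D.$$

The path between a nonlocal pair meets $Z$, so $d_Y(u,v)\ge h(u)+h(v)$. For a local pair,
$$d_Y(u,v)\ge|h(u)-h(v)|=h(u)+h(v)-2\min\{h(u),h(v)\}.$$
Summing gives $c(Y)\ge D-2J\ge(1-\eta)D$, which is (2).

For a nonlocal pair, the minimum in (3) equals $d_Y(u,v)$. For a local pair with $h(u)\le h(v)$, the hub nearest to $u$ shows that it is at most $d_Y(u,v)+2h(u)$. So the left side of (3) is at most $c(Y)+2J\le c(Y)+\eta D\le c(Y)/(1-\eta)$. $\square$

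## 3. The hardness of approximation

A clause is *positive* if none of its literals is negated, and *negative* if all of them are. A formula is *monotone* if each clause is positive or negative.

**Definition 3.** In the problem GAP-SAT($\gamma$) we are given a monotone formula $\Phi$ with $m$ clauses. It is a *yes-instance* if it is satisfiable, and a *no-instance* if every assignment falsifies at least $\gamma m$ clauses. The task is to tell these cases apart.

By the PCP theorem [4], the corresponding problem for 3-CNF formulas is NP-hard for some constant $\gamma_0>0$. Replace each mixed clause $C^+\vee C^-$ by $C^+\vee y$ and $C^-\vee\bar y$, with a new variable $y$. This preserves satisfiability and at most doubles the number of clauses. An assignment falsifying the old clause falsifies one of the new ones. So GAP-SAT($\gamma$) is NP-hard for $\gamma=\gamma_0/2$, and we fix this $\gamma$.

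Given $\Phi$, the *gadget* $\Gamma(s,t)$ consists of:

- two end vertices $s$ and $t$;
- a vertex for each variable, adjacent to both $s$ and $t$;
- a vertex for each clause, adjacent to the variables of that clause.

All edges have length 1. The *target* $\tau(b)$ of a clause vertex $b$ is $s$ if the clause is positive, and $t$ if it is negative. Similar two-sided choices appear in reductions for disjoint connected subgraphs [11] and for electrical network reconfiguration [20]. What matters here is that a falsified clause pays in proportion to the tree distance between $s$ and $t$.

**Proposition 1.** *For a yes-instance, $\Gamma(s,t)$ has a spanning forest of two trees, rooted at $s$ and $t$, in which every variable vertex is adjacent to a root and every clause vertex is at distance 2 from its target.*

**Proof.** Take a satisfying assignment. Join the true variables to $s$ and the false ones to $t$. Join each clause to one variable that satisfies it. $\square$

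**Proposition 2.** *Let $T$ be a spanning tree of a graph in which $\Gamma(s,t)$ meets the rest only at $s$ and $t$. Every clause vertex $b$ has $d_T(b,\tau(b))\ge2$. For a no-instance, the following also hold.*

*(a) At least $\gamma m$ clause vertices have $d_T(b,\tau(b))\ge1+d_T(s,t)/2$.*

*(b) If no variable vertex is adjacent in $T$ to both $s$ and $t$, then at least $\gamma m$ clause vertices have $d_T(b,\tau(b))\ge3$.*

**Proof.** The path from $b$ to its target starts with an edge to a variable of $b$. This gives the first claim.

For (a), declare $x$ true exactly when $d_T(x,s)\le d_T(x,t)$. A false variable is then at distance at least $d_T(s,t)/2$ from $s$, and a true variable is at least that far from $t$. So all variables of a falsified clause are at least that far from its target.

For (b), declare $x$ true exactly when $(x,s)\in E(T)$. Then no variable of a falsified clause is adjacent in $T$ to its target. $\square$

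To force $d_T(s,t)$ to be large, we place gadgets on the edges of a graph of high girth. Such graphs are a classical obstruction to low stretch [2].

**Theorem 3.** *For every fixed $p\ge125$, it is NP-hard to approximate $p$-OCT within any ratio smaller than*
$$1+\frac\gamma4\bigl(\lfloor\log_5p\rfloor-2\bigr).$$
*This holds even if all lengths are 1 and all requirements are 0 or 1.*

**Proof.** Let $g=\lfloor\log_5p\rfloor\ge3$. We first build a graph $H$ on the $p$ sources. Start with a path through all of them. As long as two vertices of degree less than 5 are at distance at least $g-1$, join them.

Every cycle of $H$ has at least $g$ edges. At the end, the vertices of degree less than 5 lie within distance $g-2$ of each other, so there are at most $5^{g-1}\le p/5$ of them. Hence $|E(H)|\ge2p$.

Form $G$ by replacing each edge $(s,t)$ of $H$ with its own copy of $\Gamma(s,t)$. Put $\lambda(\tau(b),b)=1$ for each clause vertex $b$, and let all other requirements be 0.

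For a yes-instance, the union of the forests from Proposition 1 is a forest with one source in each tree. Any spanning tree containing it has cost $2m|E(H)|$.

Now take a no-instance and any spanning tree $T$. Call an edge of $H$ *used* if $T$ joins its ends inside its own gadget. A cycle of used edges would give a cycle in $T$. So fewer than $p$ edges are used, and at least half of the edges of $H$ are unused.

Let $(s,t)$ be unused, and cut the path from $s$ to $t$ in $T$ at the sources it visits. Each piece crosses one gadget and has length at least 2. The corresponding edges of $H$ form a path from $s$ to $t$ that avoids the edge $(s,t)$. Thus $d_T(s,t)\ge2(g-1)$.

By Proposition 2(a), at least $\gamma m$ clause vertices of this gadget are at distance at least $g$ from their targets. Consequently
$$c(T)\ge2m|E(H)|+\tfrac12|E(H)|\,\gamma m\,(g-2).$$
Dividing by the cost for a yes-instance gives the stated ratio. $\square$

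By Lemma 1, these instances have rank at most $p$, and $k_\theta\le p$ for all $\theta$. The construction is polynomial in $p$ as well. Taking $p$ to be the size of $\Phi$ therefore gives $\Omega(\log n)$ hardness when the number of sources is unrestricted.

The next theorem shows that some hardness remains at rank one.

**Theorem 4.** *There is a constant $\rho>1$ such that approximating SROCT on general graphs within $\rho$ is NP-hard. This holds even for 0/1 vertex weights, that is, for $p$-MRCT with $p$ part of the input.*

**Proof.** Let $\mu=\lceil8/\gamma\rceil$ and $M=\mu m$. Let $G_0$ consist of two copies of $\Gamma(s,t)$ sharing $s$ and $t$, together with $M$ leaves joined to $s$ by edges of length 0. The source set $S$ consists of these leaves and all negative clause vertices.

Let $Q=|V(G_0)|^3$. Obtain $G$ by attaching $QM$ leaves to $t$ and $Q$ leaves to each positive clause vertex, again by edges of length 0. Let $r$ be the indicator of $S$.

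For a spanning tree $T$, we have $c(T)/2=\sum_{u\in S}\sum_{v\in V}d_T(u,v)$. The terms with $v\in V(G_0)$ contribute at most $Q$. Therefore
$$Q\,c_0(T)\le c(T)/2\le Q\,(c_0(T)+1),$$
where
$$c_0(T)=M^2d_T(s,t)+M\sum_b d_T(b,\tau(b))+\sum_{b\text{ negative}}\ \sum_{b'\text{ positive}}d_T(b,b').$$
There are $2m$ clause vertices, so the last double sum has at most $m^2$ terms.

For a yes-instance, use Proposition 1 in both copies, and add one edge to make $d_T(s,t)=2$. Then $c_0(T)\le2M^2+4Mm+6m^2$.

For a no-instance, every spanning tree has $d_T(s,t)\ge2$. At most one variable vertex is adjacent in $T$ to both $s$ and $t$. So Proposition 2(b), applied to the restriction of $T$ to $G_0$, covers at least one of the two copies. It gives
$$c_0(T)\ge2M^2+4Mm+\gamma Mm\ge2M^2+4Mm+8m^2.$$
The optimal costs in the two cases thus differ by a factor of at least $(2\mu^2+4\mu+8)/(2\mu^2+4\mu+7)$. $\square$

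## 4. Approximating OCT on metric graphs

In this section $G$ is a metric graph, $q\ge50$ is an integer, $\theta=1/q$ and $k=k_\theta$. We first show that some nearly optimal tree has few internal vertices. We then show how to attach its leaves.

### 4.1. Trees with a small core

**Definition 4.** A *core* is a tree $X$ with $V(X)\subseteq V$. An *assignment* is a map $\sigma:V\to V(X)$ that fixes every vertex of $X$. The spanning tree $T(X,\sigma)$ consists of $X$ and the edges $(u,\sigma(u))$ for $u\notin V(X)$.

The following construction refines the reduced skeleton of [22].

**Lemma 5.** *Let $Y$ be a spanning tree and $\emptyset\ne Z\subseteq V$. There is a tree $T=T(X,\sigma)$ with $|V(X)|\le4q|Z|$ such that*
$$d_T(u,z)\le(1+4\theta)\,d_Y(u,z)\qquad\text{for all }u\in V,\ z\in Z.$$

**Proof.** If $|Z|=1$, take the star centered at $Z$. Otherwise, let the *skeleton* be the smallest subtree of $Y$ containing $Z$. Its leaves lie in $Z$, so it has at most $|Z|-2$ vertices of degree at least 3. Cutting it at these vertices and at $Z$ gives fewer than $2|Z|$ paths.

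Let $P$ be one of these paths, running from $x$ to $y$, with length $\ell$. Partition $[0,\ell]$ into $q$ intervals of equal length, and group the vertices $v$ of $P$ by the interval containing $d_Y(x,v)$. If $\ell=0$, use one group. Mark the first and last vertex of each nonempty group; in particular, $x$ and $y$ are marked.

Do this for every path, and let $X$ join consecutive marked vertices along each path. Then $X$ is a tree containing $Z$, with at most $4q|Z|$ vertices. By the triangle inequality, $d_X\le d_Y$ on $V(X)$.

For $u\in V$, let $u'$ be the first skeleton vertex on the paths in $Y$ from $u$ to $Z$. If $u'$ is marked, put $\sigma(u)=u'$. Otherwise $u'$ is an inner vertex of one path $P$ as above. Let $\sigma(u)$ be the first vertex of its group if $d_Y(x,u')\le\ell/2$, and the last vertex of its group otherwise. For $z\in Z$,
$$d_T(u,z)\le d_Y(u,\sigma(u))+d_Y(\sigma(u),z).$$

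If $\sigma(u)$ lies on the path from $u$ to $z$ in $Y$, the right side equals $d_Y(u,z)$. If it does not, that path runs from $u'$ to an end of $P$ in the direction opposite to $\sigma(u)$, so $d_Y(u,z)\ge\ell/2$. The right side then exceeds $d_Y(u,z)$ by
$$2d_Y(u',\sigma(u))\le2\theta\ell\le4\theta\,d_Y(u,z).\qquad\square$$

**Corollary 6.** *Some tree $T(X,\sigma)$ with $|V(X)|\le8kq^2$ has cost at most $\dfrac{1+4\theta}{1-3\theta/2}\,\mathrm{OPT}$.*

**Proof.** Apply Lemma 2 to an optimal tree $Y$, and then apply Lemma 5 to $Y$ and its hubs $Z$. For all $u$ and $v$,
$$d_T(u,v)\le(1+4\theta)\min_{z\in Z}\bigl(d_Y(u,z)+d_Y(z,v)\bigr).$$
Now use (3). $\square$

### 4.2. Attaching the leaves

When the core contains all the sources, each leaf can be attached independently. For general requirements the leaves communicate with each other, and the cost is a nonconvex quadratic function of the assignment. We make it convex by adding a penalty centered at a guessed vector. The next lemma shows that a short list of guesses suffices.

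**Lemma 7.** *In time $(qN)^{O(k)}$ one can compute a rational positive semidefinite quadratic form $\varphi$ and a list $\mathcal Y$ of $(qN)^{O(k)}$ rational vectors with the following properties.*

*(a) For all $z$, we have $\varphi(z)\ge z^\top\Lambda z$.*

*(b) For every 0/1 vector $x$, some $y\in\mathcal Y$ satisfies $\varphi(x-y)\le32\theta\,x^\top Lx$.*

**Proof.** *The form.* Diagonalize $\Lambda-\theta\Pi$ by a rational congruence. This gives a rational subspace $U$ of codimension $k$ on which $u^\top\Lambda u\le\theta\|u\|^2$. Let $W$ be its orthogonal complement for the inner product $y^\top\Pi z$, and write $z=z_U+z_W$ accordingly. Define
$$\varphi(z)=2\theta\|z_U\|^2+2q\|z_W\|^2.$$
By (1),
$$z^\top\Lambda z\le\theta\|z_U\|^2+2\|z_U\|\|z_W\|+\|z_W\|^2\le2\theta\|z_U\|^2+(q+1)\|z_W\|^2.$$
This proves (a).

*A coarse list.* For $u\in U$, we have $u^\top Lu\ge(1-\theta)\|u\|^2\ge\frac12\|u\|^2$. So $L$ is positive definite on $U$, and
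$$W'=\{f:\ f^\top Lu=0\text{ for all }u\in U\}$$
is a second complement of $U$, also of dimension $k$.

For $f\in W'$, let $b(f)$ be the 0/1 vector indicating the coordinates with $f_v\ge\frac12$. Let $\mathcal B$ be the set of all such vectors. An arrangement of at most $n$ hyperplanes in dimension $k$ has $n^{O(k)}$ faces, so $|\mathcal B|=n^{O(k)}$. We can list $\mathcal B$ by fixing one coordinate at a time and testing each prefix by linear programming.

Given a 0/1 vector $x$, write $x=u+f$ with $u\in U$ and $f\in W'$. Then
$$x^\top Lx=u^\top Lu+f^\top Lf\ge\tfrac12\|u\|^2.$$
Let $b=b(f)$ and $R=\|x-b\|$. Wherever $b_v\ne x_v$, we have $|u_v|\ge\frac12$. Hence
$$R^2\le4\|u\|^2\le8\,x^\top Lx. \tag{4}$$

*Refinement.* Compute a rational orthogonal basis $g_1,\dots,g_k$ of $W$, scaled so that $\frac12\le\|g_i\|\le1$. Let $\mathcal Y$ consist of all vectors
$$b'+\frac{\theta\rho}{k}\sum_{i=1}^kj_ig_i.$$
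Here $b'\in\mathcal B$, the $j_i$ are integers with $|j_i|\le4kq$, and $\rho$ is an integer power of 2 with
$$\tfrac14\min_{v\in V_+}\pi(v)\le\rho^2\le\pi(V).$$
There are $O(N)$ values of $\rho$, so $|\mathcal Y|=(qN)^{O(k)}$.

If $R=0$, take $y=b$. Otherwise $\min_{v\in V_+}\pi(v)\le R^2\le\pi(V)$, so some allowed $\rho$ satisfies $\rho\le R<2\rho$. Write $(x-b)_W=\sum_i\alpha_ig_i$. Then $|\alpha_i|\le2R<4\rho$.

Round each $\alpha_i$ toward zero to a multiple $\alpha_i'$ of $\theta\rho/k$. The vector $y=b+\sum_i\alpha_i'g_i$ belongs to $\mathcal Y$, and
$$\|(x-y)_U\|=\|(x-b)_U\|\le R,\qquad\|(x-y)_W\|\le\theta\rho\le\theta R.$$
Thus $\varphi(x-y)\le4\theta R^2$, and (b) follows from (4). $\square$

**Lemma 8.** *Given a core $X$ with $j$ vertices, one can find in time $(qN)^{O(kj)}$ an assignment $\sigma$ with*
$$c(T(X,\sigma))\le(1+32\theta)\min_{\sigma'}c(T(X,\sigma')).$$

**Proof.** A *fractional assignment* is a nonnegative array $a=(a_{uv})$, with $u\in V$ and $v\in V(X)$, whose rows sum to 1 and which has $a_{vv}=1$ for $v\in V(X)$. Its integral instances are exactly the assignments.

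For each edge $e$ of $X$, fix one component $X_e$ of $X-e$. Define the vector $x^e=x^e(a)$ by $x^e_u=\sum_{v\in X_e}a_{uv}$. Put
$$F(a)=\sum_{u,v}\pi(u)w(u,v)a_{uv}+\sum_{e\in E(X)}w(e)\Bigl(\sum_{u\in V_+}\pi(u)x^e_u-(x^e)^\top\Lambda x^e\Bigr).$$

If $a$ is integral, the expression in parentheses equals $(x^e)^\top Lx^e$. By (1), this is the total requirement crossing $e$. The first sum is the cost carried by the edges outside the core. So $F(a)$ is the cost of the corresponding tree.

Since $\Lambda$ has zero diagonal, $F$ is affine in each row of $a$ when the other rows are fixed. We can therefore make a fractional assignment integral, one row at a time, without increasing $F$.

For each choice $\mathbf y=(y^e)$ of one vector of $\mathcal Y$ per edge of $X$, let
$$F_{\mathbf y}(a)=F(a)+\sum_{e\in E(X)}w(e)\,\varphi(x^e-y^e). \tag{5}$$
Its quadratic part is $\sum_ew(e)\bigl(\varphi(x^e)-(x^e)^\top\Lambda x^e\bigr)$, which is positive semidefinite by Lemma 7(a). A rational convex quadratic function can be minimized exactly over a rational polytope in polynomial time [14]. We minimize each $F_{\mathbf y}$ over the fractional assignments, round the minimizer, and keep the best result.

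Let $a^*$ be an optimal integral assignment. By Lemma 7(b), some $\mathbf y$ satisfies
$$F_{\mathbf y}(a^*)\le F(a^*)+32\theta\sum_ew(e)\,x^e(a^*)^\top Lx^e(a^*)\le(1+32\theta)F(a^*).$$
Since $\varphi\ge0$, the minimizer $a$ for this $\mathbf y$ has $F(a)\le F_{\mathbf y}(a)\le F_{\mathbf y}(a^*)$. There are $|\mathcal Y|^{j-1}$ choices of $\mathbf y$, which gives the running time. $\square$

### 4.3. The approximation scheme

**Algorithm B1**
**Input:** A metric graph $G$, requirements $\lambda$, and an integer $q\ge50$.
**Output:** A spanning tree of $G$.

1. Compute $k=k_{1/q}$, and compute $\varphi$ and $\mathcal Y$ by Lemma 7.
2. For each core $X$ with at most $8kq^2$ vertices and each $\mathbf y\in\mathcal Y^{E(X)}$, minimize (5) and round the minimizer to an assignment $\sigma$.
3. Return the cheapest of the trees $T(X,\sigma)$ obtained.

**Theorem 9.** *On a metric graph, Algorithm B1 finds a $(1+50/q)$-approximation of the OCT in time $(qN)^{O(k^2q^2)}$, where $k=k_{1/q}$.*

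**Proof.** By Corollary 6 and Lemma 8, and since $\theta\le1/50$, the ratio is at most
$$\frac{(1+32\theta)(1+4\theta)}{1-3\theta/2}\le\frac{1+39\theta}{1-3\theta/2}\le1+50\theta.$$
There are $n^{O(kq^2)}$ cores, and each takes time $(qN)^{O(k^2q^2)}$. $\square$

For $0<\epsilon\le1$, take $q=\lceil50/\epsilon\rceil$ and apply Lemma 1.

**Corollary 10.** *On metric graphs, OCT has a PTAS for requirement matrices of any fixed rank, and for everywhere $\delta$-dense requirements with any fixed $\delta>0$.*

## 5. Approximating OCT on general graphs

Write $d=d_G$. For an edge $e$, let $d_T(e)$ be the distance in $T$ between its ends. We use two known results.

- **Low stretch** (Hajiaghayi [10, inequality (2)]). Given a connected $n$-vertex graph with positive rational lengths $w$ and nonnegative rational edge weights $\mu$, a deterministic polynomial-time algorithm finds a spanning tree $T$ with
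$$\sum_e\mu(e)d_T(e)\le O(\log(2n))\sum_e\mu(e)w(e). \tag{6}$$
- **Medians** (Charikar, Guha, Tardos and Shmoys [6]). Given a finite metric space, nonnegative weights $\pi$ and an integer $j$, a polynomial-time algorithm finds a set $Z$ of at most $j$ points for which $\sum_u\pi(u)d(u,Z)$ is within a factor $20/3$ of its minimum over such sets.

We apply (6) to a graph whose size depends only on the number of hubs. The count of branching vertices below is familiar from distance preservers [7].

**Lemma 11.** *Let $G$ have positive lengths, and let $Z\subseteq V$ have $p\ge1$ vertices. In polynomial time one can find a connected subgraph $H$ containing $Z$ such that:*

*(a) $d_H(y,s)\le5\,d(y,s)$ for all $y\in V(H)$ and $s\in Z$;*

*(b) $H$ is a subdivision of a simple graph $H^*$ with $(2p)^{O(1)}$ vertices.*

**Proof.** Break ties between shortest paths by adding $2^i$ times an infinitesimal to the length of the $i$th edge. Each pair $u,v$ then has one chosen shortest path $P(u,v)$, and subpaths of chosen paths are chosen. Hence two chosen paths that meet do so in a single common subpath. For each vertex $v$, fix a nearest vertex $t(v)\in Z$.

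The *primary* paths are $P(s,s')$ for $s,s'\in Z$. For each primary path $P$ and each $z\in Z$, consider the vertices $v$ of $P$ with $t(v)=z$. If there are any, let $x$ be one closest to $z$, and call $P(x,z)$ a *secondary* path. Let $H$ be the union of all primary and secondary paths.

We claim that every $y\in V(H)$ has a nearest vertex $z\in Z$ with $d_H(y,z)\le3d(y,z)$. Suppose $y$ lies on a secondary path $P(x,z)$. Then $z$ is nearest to $y$ because it is nearest to $x$, and $d_H(y,z)=d(y,z)$. Suppose instead that $y$ lies on a primary path $P$. Take $z=t(y)$, and let $x$ be the vertex selected for $P$ and $z$. Then
$$d_H(y,z)\le d(y,x)+d(x,z)\le d(y,z)+2d(x,z)\le3d(y,z).$$
This proves the claim. For $s\in Z$, we have $d(y,z)\le d(y,s)$ and $d_H(z,s)=d(z,s)\le2d(y,s)$. Now (a) follows.

The graph $H$ is a union of $\ell\le2p^3$ chosen paths. A vertex of degree other than 2 is an end of one path or an end of the intersection of two. So there are $O(\ell^2)$ such vertices, and every degree is at most $2\ell$. Keep these vertices, the vertices of $Z$, and the neighbors of both. Suppressing all other vertices leaves a simple graph with $O(\ell^3)$ vertices. $\square$

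**Lemma 12.** *Let $Z\subseteq V$ have $p\ge1$ vertices, and let $r(s,v)\ge0$ be given for $s\in Z$ and $v\in V$. Put $\Delta=\sum_{s,v}r(s,v)d(s,v)$. In polynomial time one can find a spanning tree $T$ with*
$$\sum_{s,v}r(s,v)\,d_T(s,v)\le O(\log(2p))\,\Delta.$$

**Proof.** We may assume that lengths are positive. Indeed, edges of length 0 can be contracted, and each contracted set can later be spanned by a tree of length 0.

Take $H$ and $H^*$ from Lemma 11. Grow a shortest path forest with roots $V(H)$, and let $y(v)$ be the root of $v$. For $s\in Z$, we have $d(v,y(v))\le d(v,s)$, and hence
$$d_H(y(v),s)\le5\,d(y(v),s)\le10\,d(v,s).$$
Send $r(s,v)$ units from $y(v)$ to $s$ along a shortest path of $H$. Let $\mu(e)$ be the total load on $e$. Then $\sum_e\mu(e)w(e)\le10\Delta$.

Each edge $f$ of $H^*$ represents a path $P_f$ of $H$. Give $f$ the length $w^*(f)=w(P_f)$ and the weight $\mu^*(f)=\min_{e\in P_f}\mu(e)$. Then $\sum_f\mu^*(f)w^*(f)\le10\Delta$. By (6), we can find a spanning tree $T^*$ of $H^*$ with
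$$\sum_f\mu^*(f)\,d_{T^*}(f)\le O(\log(2p))\,\Delta.$$

For each $f\notin E(T^*)$, delete one least loaded edge of $P_f$ from $H$. This leaves a spanning tree $T_H$ of $H$. A deleted edge $e\in P_f$ has $\mu(e)=\mu^*(f)$ and $d_{T_H}(e)\le w^*(f)+d_{T^*}(f)$. A retained edge has $d_{T_H}(e)=w(e)$. Therefore
$$\sum_{s,v}r(s,v)\,d_{T_H}(y(v),s)\le\sum_e\mu(e)\,d_{T_H}(e)\le20\Delta+\sum_f\mu^*(f)\,d_{T^*}(f).$$
Let $T$ be the union of $T_H$ and the forest. The forest paths add at most $\Delta$ to this bound. $\square$

**Algorithm B2**
**Input:** A graph $G$ and requirements $\lambda$.
**Output:** A spanning tree of $G$.

1. Compute $k=k_{1/2}$. Use the median algorithm with weights $\pi$ to choose a set $Z$ of at most $4k$ vertices. Let $t(u)$ be a vertex of $Z$ nearest to $u$.
2. Start with $r=0$. For each pair $\{u,v\}$, taken in one arbitrary order, add $\Lambda_{uv}$ to both $r(t(u),u)$ and $r(t(u),v)$.
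3. Return the tree given by Lemma 12 for $Z$ and $r$.

**Theorem 13.** *On a general graph, Algorithm B2 finds an $O(\log(2k_{1/2}))$-approximation of the OCT in time polynomial in $N$.*

**Proof.** Apply Lemma 2 to an optimal tree with $\theta=\frac12$. Graph distances are at most tree distances, so by (2) some set of fewer than $4k$ vertices has median cost at most $4\,\mathrm{OPT}$. The set chosen in Step 1 therefore satisfies
$$\sum_u\pi(u)\,d(u,Z)\le27\,\mathrm{OPT}.$$

Since $d(t(u),u)+d(t(u),v)\le2d(u,Z)+d(u,v)$, the quantity $\Delta$ of Lemma 12 satisfies
$$\Delta\le2\sum_u\pi(u)\,d(u,Z)+\sum_{\{u,v\}}\Lambda_{uv}\,d(u,v)\le55\,\mathrm{OPT}.$$
Finally, the triangle inequality in $T$ gives
$$c(T)\le\sum_{s,v}r(s,v)\,d_T(s,v)\le O(\log(2k))\,\Delta.$$
Each step takes polynomial time. $\square$

Lemma 1 and Theorems 3 and 13 together answer the main question of [22].

**Corollary 14.** *Assume P ≠ NP. The best ratio achievable in polynomial time for $p$-OCT on general graphs is $\Theta(\log p)$ as $p\to\infty$. The same holds for instances with $\operatorname{rank}\lambda\le p$, and for instances with $k_{1/2}\le p$.*

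## 6. Concluding remarks

For uniform requirements, the general problem reduces to the metric one without loss [25]. The instances of Theorem 3 show how far this fails with $p$ sources. In their metric closure, every clause vertex can be joined directly to its target, whether or not the formula is satisfiable. So the optimum of a graph can exceed that of its metric closure by a factor $\Omega(\log p)$.

Several questions remain. We have not determined the constant in Corollary 14, or the best ratio for SROCT on general graphs, which lies above 1 and is at most 2. Theorem 4 uses an unbounded number of sources, so it does not exclude a PTAS for $p$-MRCT with fixed $p\ge3$. The exponent in Theorem 9 is large, and we do not know whether its dependence on $k$ or on $\epsilon$ can be moved into a multiplicative factor.
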